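\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rd}[2]{\lfloor #1\rfloor_{#2}}

\title{Tight Additive Approximation Bounds for Cardinality Objectives Under Budgeted Interdiction Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under budgeted interdiction uncertainty, we choose a feasible set of items, and an adversary deletes as many of them as a weighted budget allows. Goerigk and Khosravi showed that the maximum number of surviving items admits no multiplicative approximation unless P=NP, even if the nominal problem is easy, and asked about additive guarantees. We determine the best additive guarantee that follows from tractability of the nominal problem. Let $r$ be the largest size of a feasible set, fix $K\ge1$, and let $H(K)$ be the expected number of uniform random numbers from $[0,1]$ that are needed for their sum to exceed $K$. If the nominal problem with $K$ distinct positive profits is polynomially solvable, then additive error $\lceil r/H(K)\rceil$ can be reached in polynomial time. We construct a problem class with this property on which every smaller constant in place of $1/H(K)$ is NP-hard to achieve. The threshold is $r/e$ for unweighted nominal problems and $r/(e^2-e)$ for two profit values. Given an oracle for arbitrary profits on $n$ items, we show that $\Theta(\sqrt{(n/\Delta)\log(n/\Delta)})$ calls are necessary and sufficient for additive error $\Delta\ge1$ when $n/\Delta$ is large.
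\end{abstract}

\section{Introduction}\label{sec:introduction}

A model of uncertainty is especially useful if it lets us reuse algorithms that were developed for exact data. Much of robust combinatorial optimization is therefore concerned with reducing a robust problem to its nominal counterpart, and with the loss in quality that such a reduction entails. We write $[n]=\{1,\ldots,n\}$ and $a(X)=\sum_{i\in X}a_i$, and consider nominal problems
\begin{equation}
\max\{a(X) : X\in\X\} \tag*{(Nom)}
\end{equation}
with a non-empty family $\X$ of subsets of $[n]$ and profits $\pmb{a}\in\mathbb{Q}^n_{\ge0}$.

The best-known reduction is due to Bertsimas and Sim \cite{BS}. If at most $\Gamma$ objective coefficients may deviate, then $n+1$ nominal problems give an optimal robust solution. Lee and Kwon \cite{LK} reduced this number to $\lceil(n-\Gamma)/2\rceil+1$, and Elbassioni \cite{El} showed for minimization problems that far fewer calls can suffice if a multiplicative error is accepted. Poss \cite{Po} extended the decomposition to uncertainty sets with a fixed number of continuous knapsack constraints.

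Goerigk and Khosravi \cite{GK} introduced budgeted interdiction uncertainty, where
\[ \cU=\Bigg\{\pmb{c}\in\{0,1\}^n : \sum_{i\in[n]}w_ic_i\le B\Bigg\} \]
for positive integers $w_i\le B$, and $c_i=1$ means that item $i$ fails. Let $\phi(X)$ be the largest number of items of $X$ whose total weight is at most $B$, and let $\val(X)=|X|-\phi(X)$ be the number of items that survive. The robust problem with a cardinality objective is
\begin{equation}
\OPT=\max_{X\in\X}\,\min_{\pmb{c}\in\cU}\sum_{i\in X}(1-c_i)=\max_{X\in\X}\val(X). \tag*{(RO)}
\end{equation}
The adversary simply deletes the lightest items first. Nevertheless, \cite[Corollary~2]{GK} shows that it is NP-hard to distinguish $\OPT=0$ from $\OPT\ge1$, even if the nominal optimum
\[ r=\max\{|X| : X\in\X\} \]
is easy to compute. This excludes multiplicative guarantees, and the authors ask whether additive ones are possible. Their reduction only excludes an additive error of zero. We are not aware of a stronger bound in the literature.

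The answer depends on which nominal problems we can solve. Let (Nom$_K$) denote (Nom) restricted to profit vectors with at most $K$ distinct positive entries. Problem (Nom$_1$) is the deterministic counterpart of (RO): the failures $\pmb{c}\in\{0,1\}^n$ are known, and we maximize the number of chosen items that work. At the other end, a solver for arbitrary profits solves (RO) exactly with $n$ calls, by the duality argument of \cite{BS,Po} (see Section~\ref{sec:evaluate}). We give tight bounds for every fixed $K$, and for arbitrary profits.

For $s\ge0$, let $H(s)$ be the expected number of independent uniform random numbers from $[0,1]$ that are needed for their sum to exceed $s$, and set $\gamma_K=1/H(K)$. This renewal function is classical \cite[Chapter~XI]{Fe}. We have
\[ \gamma_1=\frac1e,\qquad \gamma_2=\frac1{e^2-e},\qquad \gamma_3=\frac1{e^3-2e^2+e/2},\qquad \gamma_K=\frac{1}{2K+2/3+o(1)}. \]
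Our results are as follows.
\begin{itemize}
\item Solving at most $n^K$ problems (Nom$_K$) gives a solution of value at least $\OPT-\lceil\gamma_Kr\rceil$ (Theorem~\ref{th:alg}).
\item The constant $\gamma_K$ is optimal. For each $K$, we construct a class of problems on which (Nom$_K$) is polynomially solvable, even with variables fixed, but it is NP-hard to distinguish $\OPT=0$ from $\OPT\ge(\gamma_K-\epsilon)r$ (Theorem~\ref{th:hard}). This is our main result. It also shows that $1/(1-\gamma_K)$ is the corresponding multiplicative threshold for minimizing the loss $r-\val(X)$ (Corollary~\ref{cor:loss}).
\item With an oracle for arbitrary profits, additive error $\Delta\ge1$ takes $\Theta(\sqrt{(n/\Delta)\log(n/\Delta)})$ calls for large $n/\Delta$ (Theorems~\ref{th:upper} and~\ref{th:lower}). The lower bound holds for adaptive and randomized algorithms.
\end{itemize}

As an illustration of the case $K=1$, let $B=12$ and consider a solution with item weights $12,6,4,3$. Since $6+4+3>12$, two items survive. Suppose that there are four other solutions, with weights $(12)$, $(6,6)$, $(4,4,4)$ and $(3,3,3,3)$. Each of them can be deleted completely. Yet for every threshold $t$, one of them has as many items of weight at least $t$ as the first solution. A solver that counts heavy items may thus never return the first solution, which results in an error of $2=\lceil4/e\rceil$. Our hardness result shows that, on large instances, no other efficient method does substantially better.

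Several ingredients come from earlier work. Truncating weights at a dual multiplier is standard for budgeted uncertainty \cite{BS,Po} and is also used in interdiction \cite{CT}. The case $K=1$ of our rounding lemma is the minimax regret $1/e$ of posting a price, due to Bergemann and Schlag \cite{BeS}. We know of no source for $K\ge2$. The idea of turning an oracle lower bound into NP-hardness with list-decodable codes is due to Dobzinski and Vondr\'ak \cite{DV}, and we use the decoder of Sudan \cite{Su}. The lower bound on the number of calls uses the midpoint argument behind the hiding sets of Kaibel and Weltge \cite{KW}.

Section~\ref{sec:complexity} establishes the thresholds $\gamma_K$. Section~\ref{sec:decompositions} treats arbitrary profits and compares the bounds. Section~\ref{sec:conclusions} lists questions that remain open.

\section{Complexity Analysis}\label{sec:complexity}

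Throughout this section, $K\ge1$ is fixed and $\gamma=\gamma_K$.

\subsection{Evaluating a Solution}\label{sec:evaluate}

We first relate the robust value to linear objectives.

\begin{lemma}\label{lem:trunc}
Let $X\subseteq[n]$ and $p=\val(X)$.
\begin{enumerate}
\item[(a)] For every $t>0$, we have $\sum_{i\in X}\min\{w_i,t\}\le B+pt$.
\item[(b)] If $p\ge1$ and $t$ is the $p$-th largest weight in $X$, then $\sum_{i\in X}\min\{w_i,t\}>B+(p-1)t$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), the items deleted by an optimal attack contribute at most $B$, and each of the other $p$ items contributes at most $t$. For (b), the $p-1$ heaviest items contribute $t$ each. The remaining items contribute their full weight, which exceeds $B$ because they cannot all be deleted.
\end{proof}

Hence, solving (Nom) with profits $\min\{w_i,t\}$ for each $t\in\{w_1,\ldots,w_n\}$ yields an optimal solution of (RO). These profit vectors can have up to $n$ distinct entries, so we need to understand what is lost by rounding them.

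\subsection{Rounding to $K$ Levels}

For $y\ge0$ and a finite set $S$ of positive numbers, let
\[ \rd{y}{S}=\max\big(\{0\}\cup\{s\in S: s\le y\}\big). \]

\begin{lemma}\label{lem:round}
\begin{enumerate}
\item[(a)] For any $y_1,\ldots,y_m\in[0,1]$, there is a set $S\subseteq(0,1]$ with $|S|=K$ and $\sum_{j\in[m]}(y_j-\rd{y_j}{S})\le\gamma m$.
\item[(b)] There is a random variable $Y$ with values in $[\gamma,1]$ such that $\E[Y-\rd{Y}{S}]\ge\gamma$ for every set $S$ with $|S|\le K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F(s)=\gamma H(s)$ for $s\ge0$ and $F(s)=0$ for $s<0$. This function is non-decreasing, with $F(0)=\gamma$ and $F(K)=1$. Conditioning on the first random number gives
\begin{equation}\label{eq:renewal}
F(s)=\gamma+\int_{s-1}^sF(t)\,dt\qquad\text{for } s\ge0.
\end{equation}
Thus $F$ is absolutely continuous on $[0,K]$, with derivative $\rho(s)=F(s)-F(s-1)$ almost everywhere. By \eqref{eq:renewal} we have $\rho\ge\gamma$ on $[0,K]$, so $F$ is an increasing bijection from $[0,K]$ to $[\gamma,1]$.

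(a) For $\theta\in(0,1)$, let $P_\theta=\{\theta,\theta+1,\ldots,\theta+K-1\}$ and $S_\theta=F(P_\theta)$. For $s\in[0,K]$, we have $\rd{F(s)}{S_\theta}=F(t)$, where $t$ is the largest point of $\theta+\mathbb{Z}$ that does not exceed $s$. If $\theta$ is uniformly distributed, then $t$ is uniform on $(s-1,s]$. So \eqref{eq:renewal} implies
\begin{equation}\label{eq:average}
\int_0^1\big(y-\rd{y}{S_\theta}\big)\,d\theta=\gamma\qquad\text{for all } y\in[\gamma,1].
\end{equation}
A number $y<\gamma$ loses less than $\gamma$ under any rounding. Hence some $S_\theta$ has the required property.

(b) Let $\sigma$ and $\sigma'$ be independent random variables on $[0,K]$ with distribution function $F$. Set $\tau=K-\sigma'$ and $Y=F(\tau)$. Then $\sigma$ has an atom of mass $\gamma$ at $0$ and density $\rho(t)$ on $(0,K]$, while $\tau$ has density $\rho(K-t)$ on $[0,K)$ and an atom at $K$.

Moving each element of $S$ to the nearest point of $[\gamma,1]$ does not decrease $\rd{Y}{S}$. We may therefore assume that $S=F(P)$ with $P\subseteq[0,K]$ and $|P|\le K$. By independence,
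\[ Y=\Pr[\sigma\le\tau\mid\tau],\qquad \rd{Y}{S}=\Pr[\sigma\le s\le\tau\text{ for some }s\in P\mid\tau]. \]
Let $E$ be the event $0\le\tau-\sigma<1$, and let $\psi(s)=\Pr[E,\ \sigma\le s\le\tau]$. The union bound gives
\begin{equation}\label{eq:union}
\E\big[Y-\rd{Y}{S}\big]=\Pr\big[\sigma\le\tau,\ [\sigma,\tau]\cap P=\emptyset\big]\ge\Pr[E]-\sum_{s\in P}\psi(s).
\end{equation}
For $P=P_\theta$, this holds with equality. Indeed, a closed subinterval of $[0,K]$ contains at least one point of $P_\theta$ if its length is at least $1$, and at most one point otherwise.

We claim that $\psi$ is constant on $[0,K]$. We have $\Pr[E\mid\sigma=t]=\rho(K-t)$ and $\Pr[E\mid\tau=t]=\rho(t)$. On the event $E$, the inequality $\tau<s$ implies $\sigma\le s$. Therefore,
\begin{align*}
\psi(s)&=\Pr[E,\ \sigma\le s]-\Pr[E,\ \tau<s]\\
&=\gamma\rho(K)+\int_0^s\rho(t)\rho(K-t)\,dt-\int_0^s\rho(K-t)\rho(t)\,dt=\gamma\rho(K).
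\end{align*}
By \eqref{eq:union}, every $S$ has expected loss at least $\Pr[E]-K\gamma\rho(K)$, and every $S_\theta$ has exactly this expected loss. Averaging over $\theta$ and using \eqref{eq:average} shows that this number equals $\gamma$.
\end{proof}

\subsection{Approximation}

The first part of Lemma~\ref{lem:round} leads to an algorithm.

\begin{theorem}\label{th:alg}
By solving at most $n^K$ problems (Nom$_K$), we can find a feasible solution of (RO) whose value $v$ satisfies
\[ \OPT-v<\gamma_K(r-v)+1. \]
In particular, $v\ge\OPT-\lceil\gamma_Kr\rceil$.
\end{theorem}
\begin{proof}
For each non-empty set $S$ of at most $K$ item weights, we solve (Nom$_K$) with profits $a_i=\rd{w_i}{S}$. Among the solutions found, we return one with the largest robust value $v$.

Suppose that $\OPT-v-1\ge\gamma(r-v)$. As $v\le r$, this implies $\OPT>v$. Let $X^*$ be optimal, let $t$ be its $\OPT$-th largest weight, and let $V$ consist of its $v$ heaviest items. All items of $V$ have weight at least $t$, so Lemma~\ref{lem:trunc}(b) gives
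\[ \sum_{i\in X^*\setminus V}\min\{w_i,t\}>B+(\OPT-1-v)t\ge B+\gamma(r-v)t. \]
This sum has at most $r-v$ terms, all in $[0,t]$. By Lemma~\ref{lem:round}(a), scaled by $t$, there is a set $S\subseteq(0,t]$ of $K$ levels with $\sum_{i\in X^*\setminus V}\rd{w_i}{S}>B$. Raise each level to the smallest item weight that is not below it. This preserves the inequality, and it preserves $S\subseteq(0,t]$ because $t$ is an item weight.

Now $S$ is one of the sets tried by the algorithm. Let $\pmb{a}$ be its profit vector, $X$ the solution found for it, and $t'=\max S$. Every item of $V$ has profit $t'$, so
\[ \sum_{i\in X}\min\{w_i,t'\}\ge a(X)\ge a(X^*)>B+vt'. \]
Lemma~\ref{lem:trunc}(a) yields $\val(X)>v$, which contradicts the definition of $v$.
\end{proof}

\subsection{Hardness}

We now show that the constant is optimal. As in the example of Section~\ref{sec:introduction}, we hide a good solution among sets that can be deleted completely. Its weights follow the distribution of Lemma~\ref{lem:round}(b), and its items encode a satisfying assignment of a formula. An objective with $K$ profit values can then favor this solution only if it reveals enough of the items to decode the assignment.

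We use the following fact \cite{Le}: a bivariate polynomial over a prime field $\mathbb{F}_q$ can be factored deterministically in time polynomial in its degree and in $q$.

\begin{theorem}\label{th:hard}
For every $K\ge1$, there is a class of instances of (RO) with the following properties.
\begin{enumerate}
\item[(a)] The family $\X$ is closed under taking subsets, and (Nom$_K$) can be solved in polynomial time, even if some items are prescribed and others are forbidden.
\item[(b)] For every $\epsilon\in(0,\gamma_K)$, it is NP-hard to distinguish $\OPT=0$ from $\OPT\ge(\gamma_K-\epsilon)r$, even if all weights are at most $\lceil3/\epsilon\rceil$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Weights.} Let $h=\lceil3/\epsilon\rceil$. Take $Y$ from Lemma~\ref{lem:round}(b), and let $y:[0,1]\to[\gamma,1]$ be a non-increasing function that maps the uniform distribution to the distribution of $Y$. Define
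\[ \omega_j=\lfloor h\,y(j/h)\rfloor\quad(j\in[h]),\qquad R=\max_{|S|\le K}\sum_{j\in[h]}\rd{\omega_j}{S}. \]
As $h\gamma\ge1$, we have $h\ge\omega_1\ge\ldots\ge\omega_h\ge1$. The maximum is attained by a subset of the $\omega_j$, so $R$ is an integer, and $h\omega_h\le R\le h^2$.

Since $\omega_j\le h\,y(u)$ for all $u\in((j-1)/h,j/h]$, Lemma~\ref{lem:round}(b) gives $R\le h^2(\E[Y]-\gamma)$. Monotonicity of $y$ also gives $\sum_{j\in[h]}y(j/h)\ge h\,\E[Y]-1$, and thus $\sum_{j\in[h]}\omega_j\ge h^2\E[Y]-2h$. Together,
\begin{equation}\label{eq:profile}
\sum_{j\in[h]}\omega_j\ge R+\gamma h^2-2h.
\end{equation}
For fixed $K$ and $\epsilon$, the numbers $\omega_j$ and $R$ are constants.

\emph{Construction.} Let $\Phi$ be a 3-SAT formula with $\ell$ variables. Set
\[ m=8Kh^2\ell,\qquad r=hm,\qquad B=m(R+h), \]
and choose a prime $q$ with $r\le q\le2r$. We regard $1,\ldots,r$ as distinct elements of $\mathbb{F}_q$. The items are the pairs $(\alpha,\beta)\in[r]\times\mathbb{F}_q$. For $j\in[h]$, block $j$ consists of the items with $(j-1)m<\alpha\le jm$, and these have weight $\omega_j$. For an assignment $z\in\{0,1\}^\ell$, let
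\[ f_z(\xi)=\sum_{k\in[\ell]}z_k\xi^{k-1},\qquad G_z=\{(\alpha,f_z(\alpha)) : \alpha\in[r]\}. \]
The set $G_z$ has exactly $m$ items in each block. We define
\[ \cD=\{X : |X|\le r,\ w(X)\le B\},\qquad \X=\cD\cup\{X : X\subseteq G_z\text{ for some $z$ satisfying }\Phi\}. \]
An instance is given by $\Phi$, $q$, the weights and $B$, and our class consists of these instances for all $\epsilon$. The family $\X$ is closed under taking subsets. Its largest sets have size $r$, because any $r$ items of block $h$ have weight $mh\omega_h\le mR\le B$.

\emph{Proof of (b).} If $\Phi$ is unsatisfiable, then $\X=\cD$ and $\OPT=0$. If $z$ satisfies $\Phi$, then \eqref{eq:profile} gives
\[ w(G_z)=m\sum_{j\in[h]}\omega_j\ge B+m(\gamma h^2-3h). \]
Each item has weight at most $h$. So every attack leaves at least $m(\gamma h-3)\ge(\gamma-\epsilon)r$ items of $G_z$.

\emph{Proof of (a).} Let $\pmb{a}$ have at most $K$ distinct positive entries, and let $I$ be the set of prescribed items. We can ignore forbidden items by setting their profit to zero and removing them from the final solution. We may also assume that $|I|\le r$, since the problem is infeasible otherwise.

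Partition the items outside $I$ that have positive profit into \emph{types}, according to their block and their profit. There are at most $Kh$ types. Call a type \emph{large} if it has at least $r$ items. Let $A$ be the union of $I$ and all types that are not large. Then
\[ |A|\le r+Khr\le2Kh^2m. \]
The algorithm computes two kinds of candidates.
\begin{enumerate}
\item It finds a most profitable set in $\cD$ that contains $I$, if there is one. Dynamic programming over cardinality and weight does this in polynomial time, as $B\le m(h^2+h)$.
\item It lists all $z$ with $|G_z\cap A|\ge m$, and keeps $G_z$ if $z$ satisfies $\Phi$ and $I\subseteq G_z$.
\end{enumerate}
It returns the best candidate, or reports infeasibility if there is none.

The second step uses Sudan's method \cite{Su}. We compute a non-zero polynomial $Q(\xi,\eta)$ over $\mathbb{F}_q$ that vanishes on $A$ and has degree at most $m/2$ in $\xi$ and at most $4Kh^2$ in $\eta$. This is a homogeneous linear system with $(m/2+1)(4Kh^2+1)>|A|$ unknowns, so $Q$ exists. The polynomial $Q(\xi,f_z(\xi))$ has degree at most $m/2+4Kh^2(\ell-1)<m$. If $|G_z\cap A|\ge m$, it has $m$ distinct roots and is thus zero. This means that $\eta-f_z(\xi)$ divides $Q$. By factoring $Q$, we find all such $z$ in polynomial time, and there are at most $4Kh^2$ of them.

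It remains to show that the sets $G_z$ with $I\subseteq G_z$ and $|G_z\cap A|<m$ can be ignored. As profits are non-negative, the same then holds for their subsets. For such a set $G_z$, we construct $D\in\cD$ with $I\subseteq D$ and $a(D)=a(G_z)$.

For each profit $\pi$ that occurs in a large type, choose a large type with profit $\pi$ whose item weight $t_\pi$ is smallest. Let $S$ be the set of these weights $t_\pi$, so that $|S|\le K$. To obtain $D$ from $G_z$, keep the items of $G_z\cap A$ and discard the other items of profit zero. Each remaining item $i$ belongs to a large type. Replace it by an item of the chosen type with the same profit $\pi$. As that type has at least $r$ items and is disjoint from $A$, all items of $D$ can be chosen distinct. The replacement of $i$ has weight $t_\pi\le w_i$, and hence $t_\pi\le\rd{w_i}{S}$. Therefore,
\[ w(D)\le h\,|G_z\cap A|+\sum_{i\in G_z}\rd{w_i}{S}\le hm+mR=B. \]
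Moreover, $|D|\le r$, $I\subseteq D$ and $a(D)=a(G_z)$. So the first candidate exists and is at least as good as $G_z$.
\end{proof}

Theorem~\ref{th:hard} also applies to a robust cardinality constraint $\val(X)\ge p$. Even if the constraint can be met with $p\ge(\gamma_K-\epsilon)r$, it is NP-hard to meet it with $p=1$.

The proof gives an unconditional statement as well. Replace $\Phi$ by a black box that accepts exactly one $z$. Each call to (Nom$_K$) can be answered with at most $4Kh^2$ evaluations of the box. A feasible set of positive value consists of more than $m\ge\ell$ items of $G_z$, and so it determines $z$. For fixed $K$ and $\epsilon$, an algorithm that accesses $\X$ only through (Nom$_K$) therefore needs $\Omega(2^\ell)=2^{\Omega(\sqrt n)}$ calls to guarantee an error below $(\gamma_K-\epsilon)r$.

Although the robust value has no multiplicative approximation, the loss $L(X)=r-\val(X)$ relative to the nominal optimum does. For $K=1$, its threshold is $e/(e-1)$.

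\begin{corollary}\label{cor:loss}
Fix $K\ge1$ and $\epsilon>0$. If (Nom$_K$) can be solved in polynomial time, then $\min_{X\in\X}L(X)$ can be approximated within a factor $1/(1-\gamma_K)+\epsilon$ in polynomial time. On the class of Theorem~\ref{th:hard}, a factor $1/(1-\gamma_K)-\epsilon$ cannot be achieved in polynomial time, unless P=NP.
\end{corollary}
\begin{proof}
Let $L^*=r-\OPT$ and $c=\lceil2/\epsilon\rceil$. The solution of Theorem~\ref{th:alg} has loss less than $(L^*+1)/(1-\gamma)$. As $\gamma<1/2$, this suffices if $L^*\ge c$.

In addition, for each non-empty set $T$ of at most $c$ items, we maximize $|X\cap A_T|$ over $\X$, where $A_T=T\cup\{i: w_i\ge\max_{j\in T}w_j\}$. We return the best of all solutions found. Suppose that $L^*<c$. We may assume $\OPT\ge1$, as every solution is optimal otherwise. An optimal set $X^*$ satisfies $\phi(X^*)\le L^*<c$. Let $T$ consist of its $\phi(X^*)+1$ lightest items. Then $X^*\subseteq A_T$, and any $|T|$ items of $A_T$ weigh at least $w(T)>B$. The solution $X$ found for $T$ therefore has $\val(X)\ge|X\cap A_T|-\phi(X^*)\ge\OPT$.

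For the lower bound, apply Theorem~\ref{th:hard} with a sufficiently small $\epsilon'$. If $\OPT\ge(\gamma-\epsilon')r$, then $L^*\le(1-\gamma+\epsilon')r$. An approximation factor below $1/(1-\gamma+\epsilon')$ then gives a solution with $L(X)<r$, which certifies that $\OPT>0$.
\end{proof}

\section{Decompositions}\label{sec:decompositions}

In this section, the nominal problem can be solved for arbitrary profits, and we ask how many nominal problems are needed. An algorithm knows $\pmb{w}$ and $B$. It accesses $\X$ only through an oracle that returns a maximizer of $a(X)$ over $\X$ for any $\pmb{a}\in\mathbb{R}^n$. For an integer $\Delta\ge1$, it has to return a set $X\in\X$ with $\val(X)\ge\OPT-\Delta$.

\subsection{Upper Bound}

Let $b_i=B/w_i$, and for $\lambda\ge0$ let
\[ g_X(\lambda)=\sum_{i\in X}\min\{1,\lambda/b_i\}-\lambda. \]
Substituting $t=B/\lambda$ in Lemma~\ref{lem:trunc} shows that $g_X(\lambda)\le\val(X)$ for all $\lambda>0$, and that $\max_\lambda g_X(\lambda)>\val(X)-1$ if $\val(X)\ge1$. For fixed $\lambda$, one oracle call maximizes $g_X(\lambda)$ over $\X$. The function $g_X$ can have a sharp peak only where many of the $b_i$ are close together, so we place more calls in such regions.

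\begin{theorem}\label{th:upper}
For $1\le\Delta\le n/2$, a solution of value at least $\OPT-\Delta$ can be found with $O(\sqrt{(n/\Delta)\log(n/\Delta)})$ oracle calls, which depend only on $\pmb{w}$, $B$ and $\Delta$.
\end{theorem}
\begin{proof}
We construct a set $\Lambda$, starting with $\Lambda=\{\Delta\}$. Consider the $J=\lceil\log_2(n/\Delta)\rceil$ values $s=\Delta,2\Delta,4\Delta,\ldots$ below $n$, and let $n_s$ be the number of items with $b_i\in(s,2s]$. If $n_s>0$, set $M_s=\lceil\sqrt{n_s/\Delta}\,\rceil$ and add the points $s+js/M_s$ for $j=0,\ldots,M_s$ to $\Lambda$. Also sort the $n_s$ values $b_i$ in $(s,2s]$, with repetitions, and add every $\lceil n_s/M_s\rceil$-th of them. Then each open interval between consecutive points of $\Lambda\cap[s,2s]$ has length at most $s/M_s$ and contains $b_i$ for at most $n_s/M_s$ items. By the Cauchy--Schwarz inequality,
\[ |\Lambda|\le1+3J+2\sum_s\sqrt{n_s/\Delta}\le1+3J+2\sqrt{Jn/\Delta}, \]
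which is of the claimed order. We maximize $g_X(\lambda)$ for each $\lambda\in\Lambda$ and return the solution with the largest robust value.

We may assume $\OPT\ge1$. Let $g=g_{X^*}$ for an optimal set $X^*$. This function is concave and piecewise linear, with $g(0)=0$ and $g(\lambda)\le n-\lambda$. Its maximum exceeds $\OPT-1\ge0$, and is thus attained at some $\lambda^*=b_i<n$. It suffices to find $\lambda\in\Lambda$ with $g(\lambda)\ge g(\lambda^*)-\Delta$, as the solution $X$ found for this $\lambda$ then satisfies
\[ \val(X)\ge g_X(\lambda)\ge g(\lambda)>\OPT-1-\Delta. \]

If $\lambda^*\in\Lambda$, we take $\lambda=\lambda^*$. If $\lambda^*\le\Delta$, we take $\lambda=\Delta$, since the slope of $g$ is at least $-1$. Otherwise, $\lambda^*\in(s,2s)$ for some $s$ with $n_s>0$, and we let $\lambda$ be the next larger point of $\Lambda$. The slope of $g$ is non-negative to the left of $\lambda^*$. Each item of $X^*$ with $b_i\in[\lambda^*,\lambda)$ lowers it by $1/b_i<1/s$. So the slope on $(\lambda^*,\lambda)$ is at least $-n_s/(M_ss)$, and
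\[ g(\lambda^*)-g(\lambda)\le\frac{s}{M_s}\cdot\frac{n_s}{M_ss}=\frac{n_s}{M_s^2}\le\Delta. \qedhere \]
\end{proof}

\subsection{Lower Bound}

This bound is optimal, including the logarithmic factor.

\begin{theorem}\label{th:lower}
Let $\Delta\ge1$ and let $n/\Delta$ exceed a sufficiently large absolute constant. Every algorithm that finds a solution of value at least $\OPT-\Delta$ with probability at least $2/3$ makes $\Omega(\sqrt{(n/\Delta)\log(n/\Delta)})$ oracle calls in the worst case. This holds for adaptive algorithms, and even if $\X$ is closed under taking subsets.
\end{theorem}
\begin{proof}
Let $\nu=n/\Delta$ and
\[ N=\lfloor n/4\rfloor,\qquad d=\Big\lceil\Delta\sqrt{\nu/\ln\nu}\,\Big\rceil,\qquad M=\Big\lfloor\tfrac1{16}\sqrt{\nu\ln\nu}\Big\rfloor,\qquad B=2dN. \]
For large $\nu$, we have $4\Delta\le d\le2\Delta\sqrt{\nu/\ln\nu}$, and thus $4dM\le n/2$. Define $u_1=d$ and $u_{j+1}=\lceil(1+4\Delta/d)u_j\rceil$. As $u_j\ge d$, we have $u_{j+1}\le(1+5\Delta/d)u_j$. Hence
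\[ u_M\le d\,e^{5\Delta M/d}\le2\Delta\nu^{1/2+5/16}\le N \]
for large $\nu$. Moreover, for $i<j$,
\begin{equation}\label{eq:separated}
d\Big(1-\frac{u_i}{u_j}\Big)\ge\frac{4\Delta}{1+4\Delta/d}\ge2\Delta\ge\Delta+1.
\end{equation}

We create $2N$ \emph{light} items of weight $d$ and, for each $j\in[M]$, a group of $4d$ items of weight $u_j$. These are at most $n$ items, and we fill up with items of weight one. Let $X_j$ consist of group $j$ and the first $2(N-u_j)$ light items. The latter weigh $B-2du_j$ in total. An optimal attack deletes them and exactly $2d$ items of group $j$, so $\val(X_j)=2d$. Define
\[ \cD=\{X : \val(X)<2d-\Delta\},\qquad \X_j=\cD\cup\{X : X\subseteq X_j\}. \]
Since $\val$ is monotone, these families are closed under taking subsets. For $\X_j$ we have $\OPT=2d$. An acceptable output for $\X_j$ is a subset of $X_j$ of positive value, so it contains an item of group $j$. In particular, no output is acceptable for two different indices.

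Let $i<j$. We form two sets $Z$ and $Z'$ as follows. Both receive all of $X_i\cap X_j$. Group $i$, group $j$ and the $2(u_j-u_i)$ light items of $X_i\setminus X_j$ are each split evenly between them. Then
\begin{equation}\label{eq:midpoint}
a(X_i)+a(X_j)=a(Z)+a(Z')\qquad\text{for all }\pmb{a}\in\mathbb{R}^n.
\end{equation}
The light items of $Z$ weigh $B-d(u_i+u_j)$. After deleting them and all $2d$ items from group $i$, the adversary has a budget of $d(u_j-u_i)$ left. By \eqref{eq:separated}, this pays for at least $\Delta+1$ of the $2d$ items from group $j$. Thus $Z\in\cD$, and likewise $Z'\in\cD$.

Consider a query $\pmb{a}$ with positive part $\pmb{a}^+$, and let $\mu=\max_{X\in\cD}a(X)=\max_{X\in\cD}a^+(X)$. Say that $\pmb{a}$ \emph{exposes} $j$ if $a^+(X_j)>\mu$. By \eqref{eq:midpoint} applied to $\pmb{a}^+$, a query exposes at most one index. If it does not expose $j$, we let the oracle for $\X_j$ return a default answer, namely a maximizer over $\cD$ that depends only on $\pmb{a}$.

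Now take an algorithm that makes at most $Q<M$ calls, fix its random choices, and run it with the default answers. It exposes at most $Q$ indices, and its output is acceptable for at most one index. For every other index $j$, it behaves identically on $\X_j$ and fails. If $j$ is uniformly distributed, the probability of success is therefore at most $(Q+1)/M$. We conclude that $Q\ge2M/3-1$.
\end{proof}

\subsection{Comparison}

Table~\ref{tab:comparison} collects the guarantees. With a fixed number of profit values, the worst-case error is a constant fraction of $r$, and no polynomial number of further calls reduces this fraction. With arbitrary profits, giving up one item reduces the $n$ calls of the exact decomposition to $\Theta(\sqrt{n\log n})$.

\begin{table}[htb]
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Profit values & Additive error & Number of calls & Shown to be optimal\\
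\hline
$1$ & $\lceil r/e\rceil\approx0.368r$ & $n$ & constant in the error\\
$2$ & $\lceil r/(e^2-e)\rceil\approx0.214r$ & $n^2$ & constant in the error\\
$K$ (fixed) & $\lceil r/H(K)\rceil$ & $n^K$ & constant in the error\\
arbitrary & $\Delta\ge1$ & $O(\sqrt{(n/\Delta)\log(n/\Delta)})$ & order of the calls\\
\hline
\end{tabular}
\caption{Guarantees for (RO), depending on the nominal solver.}\label{tab:comparison}
\end{center}
\end{table}

\section{Conclusions}\label{sec:conclusions}

For cardinality objectives, we have determined which additive guarantees under budgeted interdiction follow from an efficient nominal algorithm. The gap between $0$ and $1$ in \cite{GK} can be widened to a gap between $0$ and $(1/e-\epsilon)r$ while the deterministic problem stays easy for every failure pattern. Under this condition, the constant $1/e$ cannot be increased unless P=NP. For solvers that handle $K$ profit values, the constant becomes $1/H(K)$.

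The hard families of Theorem~\ref{th:hard} are constructed for this purpose. They limit results that hold for all nominal problems, and particular problems may admit smaller errors. It would be interesting to know whether a classical combinatorial problem attains the constant $1/e$. A second question concerns the number of calls in Theorem~\ref{th:alg}, which we have not tried to minimize.

\end{document}
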